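# Domain Intersection, Difference and Union from Two Unpaired Samples in the Additive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two domains in which a sample is the sum of a shared content and an independent domain-specific part. All three distributions are unknown and compactly supported in $\mathbb R^d$, and only $n$ unpaired samples from each domain are observed. The specific parts belong to a known nonparametric class of densities that are smooth up to the boundary of a strongly convex support. One of them is centered, and the zeros of their Fourier transforms are separated, which holds for almost every relative scale.

If the class is analytic, then for every content distribution, in every fixed dimension, we recover both specific distributions and the unseen union domain at rate $n^{-1/2+o(1)}$ in total variation. The same rate holds over all smooth classes exactly when the content satisfies Ehrenpreis's slow decrease condition. Every ReLU generator with a uniform latent variable satisfies it. Over slowly decreasing contents, the unseen intersection domain is recovered with the minimax exponents of deconvolution with *known* noise.

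## 1. Introduction

Benaim, Khaitov, Galanti and Wolf [2] describe two visual domains by three independent variables: a shared content, a part specific to domain $A$, and a part specific to domain $B$. Their network is trained on faces with glasses and on smiling faces. It then produces faces with neither attribute and faces with both, although it has seen no such faces. They call these new domains the intersection and the union, and propose a general arithmetic of domains.

Their analysis concerns the codes of observed images, and does not show that the unseen domains are determined by the data. For an unrestricted generator they are not, since they depend on its values at inputs that never occur. Some structure must relate those inputs to the observed ones.

We take the structure to be addition. The observed distributions are then $\mu*\alpha$ and $\mu*\beta$, the intersection is $\mu$, the differences are $\alpha$ and $\beta$, and the union is $\mu*\alpha*\beta$. This is a deconvolution problem with no known noise distribution, no noise samples, no clean samples and no pairs.

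We show that, for specific parts with smooth convex supports and separated Fourier zeros, the differences and the union can be learned at a nearly parametric rate. When the specific parts are analytic, the content may be any compactly supported distribution. When they are merely smooth, we find the exact condition on the content. Under that condition, not knowing $\alpha$ and $\beta$ has no cost in the exponent of the rate for $\mu$.

The estimator searches for the smallest specific parts that make the domains agree when each part is added to the opposite domain.

### 1.1. Previous Work

Identifiability of content from unpaired domains has been studied for linear mixtures [19] and for nonlinear ones [18, 20]. These works, like [2], use invertible generators and recover latent codes up to a reparametrization. Addition is not invertible, and our targets are distributions in the observation space.

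**Deconvolution.** The rates for known noise are classical [9]. For unknown noise, polynomial rates are available from a separate noise sample [16] or from repeated measurements of the same signal [15]. See [4] for the latter setting under weaker assumptions. Delaigle and Hall [6] use symmetry of the noise together with an indecomposability condition on the signal. Gassiat, Le Corff and Lehéricy [10] use independence between noise coordinates and obtain logarithmic rates. We know of no earlier polynomial rate for two unpaired samples in which the signal and both noises are nonparametric and unknown.

**Multichannel blind identification.** Our matching constraint is the cross relation of Xu, Liu, Tong and Kailath [22]. Its use for images, and the view of the signal as a greatest common divisor, appear in [11, 17]. Error bounds for filters in known subspaces appear in [13]. These results concern finite filters. In the continuum, finitely many samples resolve only finitely many of the zeros that distinguish the factors. Controlling all the other zeros is the main step of our proof.

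We borrow three further ideas. Separation of Fourier zeros is used for known kernels in [3, 5]. Slow decrease, with the associated division and cutoff arguments, is due to Ehrenpreis [8] and Hörmander [12]. Fitting a Fourier expansion to locate the edges of a piecewise smooth function goes back to Eckhoff [7], and is analyzed by Batenkov and Yomdin [1].

## 2. Problem Setup

Let $\mu,\alpha,\beta$ be probability distributions on the closed unit ball $\mathbb B\subset\mathbb R^d$. The two domains are

$$\mathbb P_A=\mu*\alpha,\qquad \mathbb P_B=\mu*\beta .$$

In the notation of [2], the generator is $g(z_c,z_a,z_b)=z_c+z_a+z_b$. We observe independent samples $a_1,\dots,a_n\sim\mathbb P_A$ and $b_1,\dots,b_n\sim\mathbb P_B$. A constant can be moved from the content to both specific parts, so we require $\alpha$ to have mean zero.

As a running example, two uncalibrated instruments measure different individuals from one population. The intersection is the population without measurement error, and the differences are the two error distributions.

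Fix an integer $\lambda\ge0$ and numbers $L_0,L_1,\ldots\ge1$. They define a **smooth class** $\mathcal N$, consisting of the probability densities $f\mathbf 1_\Omega$ with the following properties.

1. The convex body $\Omega\subset\mathbb B$ contains a ball of radius $1/L_0$. If $d\ge2$, its boundary is smooth, with principal curvatures in $[1/L_0,L_0]$, and its support function $h(\theta)=\max_{x\in\Omega}\theta\cdot x$ satisfies $\|h\|_{C^k(S^{d-1})}\le L_k$ for all $k$.
2. For all $k$, $\|f\|_{C^k(\Omega)}\le L_k$. In the interior of $\Omega$,
$$L_0^{-1}\operatorname{dist}(x,\partial\Omega)^\lambda\le f(x)\le L_0\operatorname{dist}(x,\partial\Omega)^\lambda .$$

The class is **analytic** if $L_k\le L^{k+1}k!$ for some $L$. For example, when $d=1$ and $\lambda=0$, every positive smooth density on a closed subinterval of $\mathbb B$ belongs to some smooth class.

We assume $\alpha,\beta\in\mathcal N$. The class is known to the learner, while the two supports and the two densities are not. Throughout,

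$$\gamma=\lambda+\frac{d+1}{2},\qquad \widehat\nu(\zeta)=\int e^{i\zeta\cdot x}\,d\nu(x),\quad \zeta\in\mathbb C^d,$$

and $D(\nu)$ is the diameter of the support of $\nu$.

## 3. Method

Let $\varphi_A$ and $\varphi_B$ be the empirical characteristic functions of the two samples. The method uses three losses.

### 3.1. Union Loss

The union can be reached from either domain, since $\alpha*\mathbb P_B=\beta*\mathbb P_A$. For a candidate pair $(\alpha_1,\beta_1)$, define

$$\mathcal L_{union}=\sup_{|\xi|\le n}\big|\widehat\alpha_1(\xi)\varphi_B(\xi)-\widehat\beta_1(\xi)\varphi_A(\xi)\big| .$$

### 3.2. Size Loss

Convolving both candidates with the same distribution preserves the identity above. To exclude such additions, we use

$$\mathcal L_{size}=D(\alpha_1)+D(\beta_1).$$

### 3.3. Reconstruction Loss

Given an estimate $\alpha_n$, a candidate content $\nu$ should reproduce domain $A$:

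$$\mathcal L_{recon}=\sup_{|\xi|\le n}\big|\widehat\nu(\xi)\widehat\alpha_n(\xi)-\varphi_A(\xi)\big| .$$

### 3.4. Full Objective

Take a finite $1/n$-net of the pairs in $\mathcal N^2$ whose first member is centered, with respect to both $L^1$ distances and both diameters. Such a net exists because $\mathcal N$ has bounded support and uniformly bounded variation. Among its members with

$$\mathcal L_{union}\le\delta_n:=n^{-1/2}\log n,$$

let $(\alpha_n,\beta_n)$ minimize $\mathcal L_{size}$. If there is no such member, choose any pair in the net. Then let $\mu_n$ minimize $\mathcal L_{recon}$ over a finite $1/n$-net, in the Wasserstein distance $W_1$, of all distributions on $\mathbb B$.

The differences are estimated by $\alpha_n$ and $\beta_n$, and the intersection by $\mu_n$. To generate from the union, add a draw from $\alpha_n$ to a fresh sample of $B$.

## 4. Theoretical Analysis

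We first state the results informally. Precise versions are in Appendix A.

The specific parts must be different. If $\alpha=\beta$ and $\mu\in\mathcal N$ is centered, exchanging the content with the specific part does not change the data. We use the following quantitative condition.

**Definition 1 (Separation).** Let $0<c_0\le1$ and $p\ge1$. The pair $(\alpha,\beta)$ is *$(c_0,p)$-separated* if, for every $k\in\mathbb Z^d\setminus\{0\}$ and all $z,z'\in\mathbb C$ with $\widehat\alpha(zk/|k|)=\widehat\beta(z'k/|k|)=0$,

$$|z-z'|\ge c_0\,(|k|+|z|+|z'|)^{-p}.$$

Any two shapes are separated at almost every relative scale (Lemma 1). This includes two noises of the same shape.

The content matters only through the size of the regions in which its Fourier transform is small.

**Definition 2 (Slow decrease).** Let $\omega_\mu(J)$ be the least $r\ge1$ such that every real $\xi$ with $|\xi|\le J$ lies within distance $r$ of some $\zeta\in\mathbb C^d$ with $|\widehat\mu(\zeta)|\ge e^{-r}$. Let $\mathcal D_M$ be the set of distributions on $\mathbb B$ with $\omega_\mu(J)\le M\log J$ for all $J\ge3$. We call $\mu$ *slowly decreasing* if it belongs to some $\mathcal D_M$.

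This is Ehrenpreis's condition. It permits zeros of $\widehat\mu$ and does not require a density. It holds when $\mu$ is the image of the uniform distribution on a cube under a ReLU network of any size (Lemma 2).

**Theorem 1 (Informal).** *In the setting of Sec. 2, assume that the specific parts are separated.*

1. *For an analytic class and every content, the method learns both differences and the union at rate $n^{-1/2+o(1)}$ in total variation.*
2. *This rate holds over all smooth classes if and only if the content is slowly decreasing. Otherwise, over some smooth class, no method learns the differences at any polynomial rate.*
3. *Over slowly decreasing contents, the intersection is learned at rate $n^{-1/(2\gamma+d)+o(1)}$ in $W_1$. For densities of Sobolev smoothness $s$, the $L^2$ rate is $n^{-s/(2s+2\gamma+d)+o(1)}$. Both exponents are optimal even when $\alpha$ and $\beta$ are known.*

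The three types of assumptions enter at different points of the proof. The condition on $\mu$ lets us cancel it from the union loss at low frequencies. Separation then forces $\widehat\alpha_n$ to be small at the low zeros of $\widehat\alpha$. Finally, smooth edges place the high zeros along an asymptotic expansion, which can be fitted from the low ones. Frequencies up to $n^\epsilon$ suffice in the smooth case, and up to $O(\log n)$ in the analytic case.

## 5. Conclusions

In the additive model, two unpaired samples support the three operations proposed in [2]. With separated, smooth specific parts on strongly convex supports, slow decrease of the content characterizes nearly parametric learning of the differences. With analytic specific parts, compact support is the only requirement on the content.

The result is statistical. The estimator is a finite exhaustive search, and the constants depend on the dimension and on the class. Gaussian noise, nonconvex supports and nonlinear interactions between the parts are outside its scope.

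## Appendix A. Theoretical Analysis

Fix $d$, a smooth class $\mathcal N$, and separation constants $(c_0,p)$. Let $\mathcal P$ be the set of $(c_0,p)$-separated pairs in $\mathcal N^2$ with $\alpha$ centered, and assume that it is nonempty. Constants $c,C>0$ depend only on these data, unless subscripts or the context indicate more. Put

$$R_n(\mu)=\sup_{(\alpha,\beta)\in\mathcal P}\mathbb E\big(\|\alpha_n-\alpha\|_1+\|\beta_n-\beta\|_1\big).$$

**Theorem 2 (Differences and union).** *Let $\epsilon>0$.*

1. *If $\mathcal N$ is analytic, then $R_n(\mu)\le C_{\epsilon,\mu}\,n^{-1/2+\epsilon}$ for every distribution $\mu$ on $\mathbb B$. Moreover, $\sup_\mu R_n(\mu)\le Cn^{-c}$.*
2. *For any smooth class and any $M$, $\sup_{\mu\in\mathcal D_M}R_n(\mu)\le C_{\epsilon,M}\,n^{-1/2+\epsilon}$.*

*The same bounds hold for $\mathbb E\|\alpha_n*\mathbb P_B-\mu*\alpha*\beta\|_1$.*

**Theorem 3 (Intersection).** *Let $\epsilon,s>0$. Uniformly over $(\alpha,\beta)\in\mathcal P$ and $\mu\in\mathcal D_M$,*

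$$\mathbb E\,W_1(\mu_n,\mu)\le C_{\epsilon,M}\,n^{-1/(2\gamma+d)+\epsilon}.$$

*Let $\mu_{n,s}$ be the function whose Fourier transform is $\widehat\mu_n$ restricted to $|\xi|\le n^{1/(2s+2\gamma+d)}$. If also $\|\mu\|_{H^s}\le M$, then*

$$\mathbb E\|\mu_{n,s}-\mu\|_2\le C_{\epsilon,M,s}\,n^{-s/(2s+2\gamma+d)+\epsilon}.$$

*If $\mathcal N$ is analytic, the assumption $\mu\in\mathcal D_M$ can be dropped, with constants depending on $\mu$.*

*Conversely, fix any $\alpha,\beta\in\mathcal N$ and reveal them to the learner. For sufficiently large $M$, the minimax risks over these two classes of contents are at least constant multiples of $n^{-1/(2\gamma+d)}$ and $n^{-s/(2s+2\gamma+d)}$.*

**Theorem 4 (Necessity).** *Suppose that $\mu$ is not slowly decreasing. There are a smooth class and separation constants such that, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ n^\epsilon\,\inf_{\alpha_n}\ \sup_{(\alpha,\beta)\in\mathcal P}\mathbb E\|\alpha_n-\alpha\|_1=\infty .$$

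*The infimum is over all estimators, which may know $\mu$ and $\beta$.*

We use two classical facts [14]. By the Phragmén–Lindelöf principle, a signed measure $\nu$ supported in $r\mathbb B$ satisfies

$$|\widehat\nu(\zeta)|\le e^{r|\operatorname{Im}\zeta|}\sup_{\mathbb R^d}|\widehat\nu|.$$

Also, a nonzero entire function $F$ of exponential type that is bounded on $\mathbb R$ satisfies $\int_{\mathbb R}\log^-|F(x)|\,(1+x^2)^{-1}dx<\infty$.

## Appendix B. Auxiliary Lemmas

**Lemma 1 (Almost every scale).** *Let $\alpha,\beta$ be distributions on $\mathbb B$, and let $\beta_\sigma$ be the dilation of $\beta$ by $\sigma$. For a compact interval $I\subset(0,\infty)$, the set of $\sigma\in I$ for which $(\alpha,\beta_\sigma)$ is not $(c_0,d+2)$-separated has measure at most $C_{d,I}\,c_0$.*

*Proof.* For a unit vector $\theta$, the function $F(z)=\widehat\alpha(z\theta)$ satisfies $|F(z)-1|\le e^{|z|}-1$. Hence it has no zeros in $|z|<\log2$. By Jensen's formula it has at most $eR$ zeros in $|z|\le R$. The same holds for $G(z)=\widehat\beta(z\theta)$.

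Fix a zero $z$ of $F$ and a number $0<\eta\le1$. If a zero $z'$ of $G$ satisfies $|z-z'/\sigma|<\eta$, then $|z'|\le C|z|$ and $|\sigma-z'/z|\le C\eta/|z|$. There are $O(|z|)$ such zeros, so this excludes a set of scales of measure $O(\eta)$.

Take $\theta=k/|k|$ and $\eta=c_0(|k|+|z|)^{-d-2}$. Summing over $z$ gives $O(c_0|k|^{-d-1})$, which is summable over $k$. ∎

**Lemma 2 (Contents).** *Every distribution $\mu$ on $\mathbb B$ satisfies $\omega_\mu(J)\le J$ for $J\ge1$, and $\omega_\mu(J)=o(J)$. If $\mu$ is the image of the uniform distribution on a cube under a continuous map with finitely many affine pieces, then it is slowly decreasing.*

*Proof.* The first bound follows from $\widehat\mu(0)=1$.

Suppose that $\omega_\mu(J_k)>\epsilon J_k$ along a sequence $J_k\to\infty$. Then $|\widehat\mu|<e^{-\epsilon J_k}$ on a ball of radius $\epsilon J_k$ around some $\xi_k$, and $\epsilon J_k<|\xi_k|\le J_k$. Pass to a subsequence with $\xi_k/|\xi_k|\to\theta$. For large $k$, the ball contains all points $x\theta$ with $|x-|\xi_k||\le\epsilon J_k/2$. Each of these intervals contributes at least $\epsilon^2/5$ to the logarithmic integral of $\widehat\mu(x\theta)$. Infinitely many of them are disjoint, which is a contradiction.

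For the last claim, triangulate the cube so that the map is affine on each simplex. By the Hermite–Genocchi formula, the Fourier transform of each piece is a multiple of a divided difference of the exponential. Its nodes are $i\zeta\cdot v$, where $v$ runs over the images of the vertices. Clearing denominators gives

$$P(\zeta)\widehat\mu(\zeta)=\sum_vP_v(\zeta)e^{i\zeta\cdot v},$$

with distinct $v$ and polynomials $P\ne0$ and $P_v$. Not all $P_v$ vanish.

The real translates of the right side lie in a fixed finite-dimensional space. Translation preserves the moduli of the top-degree coefficients of each $P_v$. By equivalence of norms, the supremum of the right side on any real unit ball is bounded below. Thus $\sup_{|\zeta-\xi|\le1}|\widehat\mu(\zeta)|\ge c_\mu(2+|\xi|)^{-\deg P}$. ∎

**Lemma 3 (Division).** *Let $\rho$ be the Fourier transform of a signed measure on $2\mathbb B$, and suppose that $|\widehat\mu\rho|\le\delta$ on $\mathbb R^d$. If $|\operatorname{Re}\zeta|\le J$ and $|\operatorname{Im}\zeta|\le Y$, then*

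$$|\rho(\zeta)|\le\delta\, e^{C_Y\omega_\mu(J)}.$$

*Proof.* Put $r=\omega_\mu(J)$ and $R=2(r+Y)$. There is a point $\zeta_0$ with $|\zeta_0-\zeta|\le R/2$ and $|\widehat\mu(\zeta_0)|\ge e^{-r}$. Consider the disc of radius $R$ centered at $\zeta$, in a complex line containing $\zeta_0$. On it, $|\widehat\mu|\le e^{2R}$ and $|\widehat\mu\rho|\le\delta e^{6R}$.

The function $2R-\log|\widehat\mu|$ is nonnegative and superharmonic. The Poisson kernel at $\zeta_0$ is at least $1/3$, so the boundary mean of this function is at most $3(2R+r)$. Hence the boundary mean of $\log|\rho|$ is at most $\log\delta+10R+3r$. Subharmonicity of $\log|\rho|$ completes the proof. ∎

The next lemma collects the consequences of smooth edges. For $\nu\in\mathcal N$ and a unit vector $\theta$, let $[t_-,t_+]$ be the projection of the support on $\theta$. Write

$$w=t_+-t_-,\qquad F(z)=\widehat\nu(z\theta),\qquad W(z)=(1+|z|)^{-\gamma}\max_\pm|e^{it_\pm z}| .$$

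Then $2/L_0\le w\le2$. The zero set $Z$ of $F$ is invariant under $z\mapsto-\bar z$.

**Lemma 4 (Edges).** *There are constants $y_0,m$ such that the following hold uniformly in $\nu$ and $\theta$.*

(a) *The set $Z$ lies in $|\operatorname{Im}z|<y_0$, and*

$$c\,W(z)\min\{1,\operatorname{dist}(z,Z)\}^m\le|F(z)|\le C\,W(z).$$

(b) *The zeros with real part at least $C$ form a sequence of simple zeros $z_j$, with $z_{j+1}-z_j=2\pi/w+O(1/|z_j|)$ and $|F'(z_j)|\ge c|z_j|^{-\gamma}$.*

(c) *For each integer $K\ge1$ there is a constant $\Lambda_K\ge K$, with $\Lambda_K\le CK$ if $\mathcal N$ is analytic, such that for $x=\operatorname{Re}z\ge\Lambda_K$ and $|\operatorname{Im}z|\le y_0+1$,*

$$F(z)=z^{-\gamma}u(z)\Big(e^{i\Phi(z)}-1+O\big((\Lambda_K/x)^K\big)\Big),\qquad \Phi(z)=wz+q(1/z).$$

*Here $c\le|u|\le C$, and $q$ is a polynomial of degree less than $K$ with $|q(0)|\le C$ and $|q(1/z)-q(0)|\le\Lambda_K/|z|$. The constants $c,C$ and the constant in $O(\cdot)$ do not depend on $K$.*

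*Proof.* We first show that the projected density has the form

$$P(t)=(t-t_-)^{\gamma-1}(t_+-t)^{\gamma-1}g(t),\tag{1}$$

where $g$ is smooth and positive on $[t_-,t_+]$. This is immediate for $d=1$. For $d\ge2$, write the boundary as a graph near the extreme point and apply the Morse lemma. It gives

$$P(t_-+t)=t^{\gamma-1}\int_{v\in\mathbb R^{d-1},\,|v|\le1}(1-|v|^2)^\lambda\, g_0(t,\sqrt t\,v)\,dv,$$

with $g_0$ smooth and positive. The integral is even in $\sqrt t$, so it is smooth in $t$. The other endpoint is symmetric. At interior values of $t$, the slices meet the boundary transversally, and smoothness follows from the implicit function theorem.

All bounds in these steps depend only on the class. If the class is analytic, the same steps extend $g$ to a bounded holomorphic function on a complex neighborhood of fixed size.

*Expansion.* Use a smooth partition of unity to write $P=P_-+P_+$, where $P_\pm$ vanishes within distance $w/3$ of $t_\mp$. Fix $Y\ge0$. From $P_-(t_-+t)$, subtract a finite combination of the functions $t_+^{\gamma-1+j}e^{-(Y+1)t}$ that matches its expansion at $t=0$; in this expression $t_+=\max(t,0)$. Their transforms are $\Gamma(\gamma+j)(Y+1-iz)^{-\gamma-j}$.

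Integrating the remainder by parts expands $e^{-it_-z}\widehat P_-(z)$ in powers $z^{-\gamma-j}$, to any order, uniformly in $\operatorname{Im}z\ge-Y$. The leading coefficient is bounded above and below in modulus. The analogous expansion of $\widehat P_+$ holds in $\operatorname{Im}z\le Y$.

By Phragmén–Lindelöf, for $y=\operatorname{Im}z\ge0$,

$$|\widehat P_+(z)|\le C(1+|z|)^{-\gamma}e^{-y(t_-+w/3)}.$$

Together with the symmetric bound, this proves $|F|\le CW$ everywhere, and $|F|\ge cW$ for $|y|\ge y_0$ if $y_0$ is large enough.

In the strip $|y|\le y_0+2$, for $x\ge1$, the expansions give

$$F(z)=z^{-\gamma}\Big(e^{it_+z}u_+(1/z)-e^{it_-z}u_-(1/z)+O\big((\Lambda/x)^K\big)\Big).\tag{2}$$

The polynomials $u_\pm$ have degree less than $K$, and $c\le|u_\pm(0)|\le C$. Their coefficients of degree $j\ge1$ are at most $\Lambda^j$ in modulus. Here $\Lambda$ depends on $K$ and the class.

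In the analytic case we may take $\Lambda=CK$. To see this, deform $[t_-,t_+]$ into the other three sides of a rectangle of small fixed height $r_0$. The top side contributes $O(e^{-r_0x})$. A vertical side contributes

$$e^{it_\pm z}\int_0^{r_0}e^{-zv}v^{\gamma-1}g_\pm(v)\,dv,$$

where $g_\pm$ is bounded and holomorphic on $|v|\le2r_0$. Its Taylor polynomial of degree $K-1$ differs from $g_\pm\mathbf 1_{[0,r_0]}$ by at most $C(v/r_0)^K$ on $[0,\infty)$. Termwise integration gives coefficients bounded by $C^{j+1}\Gamma(\gamma+j)$. The total error, including the top side, is at most $C^K\Gamma(\gamma+K+1)x^{-\gamma-K}$. This proves the claim.

*Consequences.* For $K=1$, (2) compares $z^\gamma e^{-it_-z}F(z)$ with $u_+(0)e^{iwz}-u_-(0)$, with error $O(1/x)$. Rouché's theorem and Cauchy's estimates give (b), and the lower bound in (a) for large $|x|$.

On the remaining bounded region, use $F(0)=1$ and $|F(z)|\le e^{|z|}$. Jensen's formula bounds the number of zeros in a larger disc. Dividing them out and applying Harnack's inequality gives (a) with a fixed $m$.

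For (c), on the disc $|v|\le c/\Lambda$ we have $|u_\pm(v)/u_\pm(0)-1|\le1/2$. So $-i\log(u_+/u_-)$ has a bounded holomorphic branch there. Let $q$ be its Taylor polynomial of degree $K-1$, and put $u(z)=e^{it_-z}u_-(1/z)$. Cauchy's estimates give (c) with $\Lambda_K=\max(K,C\Lambda)$. ∎

## Appendix C. Proof of Thm. 2

The main step is a deterministic stability bound. Put $\kappa=1/(10L_0)$.

**Proposition 1.** *There are constants $C_0,C$ with the following property. Let $(\alpha,\beta)\in\mathcal P$. Let $\alpha_1,\beta_1\in\mathcal N$, with $\alpha_1$ centered and*

$$D(\alpha_1)+D(\beta_1)\le D(\alpha)+D(\beta)+\kappa .\tag{3}$$

*Put $\rho=\widehat\alpha_1\widehat\beta-\widehat\beta_1\widehat\alpha$, and suppose that $|\widehat\mu\rho|\le\delta$ on $\mathbb R^d$. Then, for all integers $K,S\ge1$ and all $C_0\Lambda_K\le J\le Q$,*

$$\|\alpha_1-\alpha\|_1+\|\beta_1-\beta\|_1\le C_S\Big[C^KQ^C\Big(\delta e^{C\omega_\mu(3J)}+(\Lambda_K/J)^K\Big)+Q^{-S}\Big].\tag{4}$$

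*The constants $C_0,C$ do not depend on $K$ or $S$.*

*Proof.* By Lemma 3,

$$|\rho(\zeta)|\le\delta':=\delta e^{C\omega_\mu(3J)}\qquad\text{if }|\operatorname{Re}\zeta|\le3J,\ \ |\operatorname{Im}\zeta|\le y_0+1.\tag{5}$$

Let $\tau=(\Lambda_K/J)^K$. Since $\Lambda_K\ge K$, we have $\tau\ge(K/J)^K\ge e^{-J}$.

Fix $\theta=k/|k|$ with $k\in\mathbb Z^d$ and $0<|k|\le Q$. Let $F,G,F_1,G_1$ be the restrictions of $\widehat\alpha,\widehat\beta,\widehat\alpha_1,\widehat\beta_1$ to $\mathbb C\theta$. Write $w,\Phi$ for the width and phase of $F$, and $w_1,\Phi_1$ for those of $F_1$. Let $Z$ be the zero set of $F$. By separation, every $z\in Z$ with $|z|\le3J$ has distance at least $c_0(8Q)^{-p}$ from the zeros of $G$.

**Step 1: the widths.** Consider the zeros $z_j\in Z$ with $J\le\operatorname{Re}z_j\le2J$. Lemma 4(a) gives $|G(z_j)|\ge Q^{-C}$. Hence, by (5),

$$|F_1(z_j)|=|\rho(z_j\theta)/G(z_j)|\le Q^C\delta'.$$

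Applying Lemma 4(c) to $F$ and $F_1$ gives

$$\Phi(z_j),\ \Phi_1(z_j)\in2\pi\mathbb Z+O(\eta),\qquad \eta:=Q^C(\delta'+\tau).\tag{6}$$

We may assume that $\eta$ is below a small constant, since otherwise (4) is trivial.

For consecutive zeros, Lemma 4(b,c) gives

$$\Phi_1(z_{j+1})-\Phi_1(z_j)=2\pi w_1/w+O(\Lambda_K/J).$$

If $C_0$ is large, $w_1/w$ is therefore within $\kappa$ of an integer.

The directions $k/|k|$ form a $C/Q$-net of the sphere, and $w_1/w$ is a uniformly Lipschitz function of $\theta$. So it is within $2\kappa$ of an integer in every direction. This integer $N_A$ does not depend on $\theta$, by connectedness if $d\ge2$ and by evenness if $d=1$. It is positive because $w_1/w\ge1/L_0$.

The diameter is the largest width, so $D(\alpha_1)\ge(N_A-2\kappa)D(\alpha)$. Likewise $D(\beta_1)\ge(N_B-2\kappa)D(\beta)$ for a positive integer $N_B$. If either integer were at least $2$, the sum of diameters would increase by at least $2/L_0-8\kappa>\kappa$, contrary to (3). Thus $|w_1/w-1|\le2\kappa$.

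**Step 2: extrapolating to all high zeros.** By Step 1, the values of $\Phi_1-\Phi$ at consecutive zeros in (6) differ by less than $\pi$. They are therefore all within $O(\eta)$ of the same multiple $2\pi N$. Put $\Psi=\Phi_1-\Phi-2\pi N$.

The function $v^{K-1}\Psi(Jv)$ is a polynomial of degree at most $K$. Since $J\ge C_0K$, we can select $K+1$ of the points $v_j=z_j/J$ whose real parts are at least $1/(2K)$ apart. They satisfy $|v_j|\le3$, and the polynomial is at most $C^K\eta$ at each of them.

In Lagrange's formula, the denominators have modulus at least $i!(K-i)!/(2K)^K\ge C^{-K}$. Hence the coefficients of the polynomial have absolute sum at most $\eta_1:=C^K\eta$. It follows that

$$|w_1-w|\le\eta_1,\qquad |\Psi(z)|\le\eta_1|z|\quad(|z|\ge J).\tag{7}$$

At every zero $z$ of $F$ with $\operatorname{Re}z\ge J$, we have $e^{i\Phi(z)}=1+O(\tau)$. Lemma 4(c), (7) and the symmetry $z\mapsto-\bar z$ now give

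$$|F_1(z)|\le C\eta_1|z|^{1-\gamma}\qquad\text{for all }z\in Z\text{ with }|\operatorname{Re}z|\ge J.\tag{8}$$

We may assume $\eta_1\le Q^{-2}$, since otherwise (4) is again trivial.

**Step 3: from zeros to values.** Let $t$ be the midpoint of the projected support of $\alpha_1$ minus that of $\alpha$, and define

$$H(z)=e^{-itz}F_1(z)/F(z).$$

By Lemma 4(b), there is $R\in[1/\eta_1,2/\eta_1]$ such that the circle $|\zeta|=R$ has distance at least $1/4$ from $Z$. On that circle, Lemma 4(a) and (7) give $|H|\le Ce^{|w_1-w|R/2}\le C$.

Let $0<|z|\le2Q$ and $\operatorname{dist}(z,Z)\ge1/4$. Since $H(0)=1$, the residue theorem gives

$$H(z)-1=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{zH(\zeta)}{\zeta(\zeta-z)}\,d\zeta-\sum_{\zeta_0\in Z,\ |\zeta_0|<R}\operatorname*{Res}_{\zeta=\zeta_0}\frac{zH(\zeta)}{\zeta(\zeta-z)}.\tag{9}$$

The integral is $O(Q/R)=O(Q\eta_1)$.

At a zero with $|\operatorname{Re}\zeta_0|\ge J$, the residue of $H$ is $O(\eta_1|\zeta_0|)$, by (8) and Lemma 4(b). These zeros are uniformly spaced, so their total contribution is $O(\eta_1Q\log R)$. This is $O(\eta_1Q^2)$, because $\eta_1\ge\tau\ge e^{-Q}$.

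The remaining zeros may be multiple, so we treat them together. Let $U$ be the union of the discs of radius $r_0=c_0(8Q)^{-p}/8$ around them. Its closure contains neither $0$, nor $z$, nor a zero of $G$, nor any other zero of $F$. Its boundary has length $O(J)$ and stays at distance at least $r_0$ from all zeros of $F$ and $G$. Hence $|FG|\ge Q^{-C}$ on $\partial U$.

Now use the identity

$$H(\zeta)=e^{-it\zeta}\left(\frac{G_1(\zeta)}{G(\zeta)}+\frac{\rho(\zeta\theta)}{F(\zeta)G(\zeta)}\right).$$

The first term is holomorphic near $\overline U$. By (5), integrating the second over $\partial U$ bounds the remaining sum in (9) by $Q^C\delta'$. Altogether,

$$|H(z)-1|\le Q^C\eta_1\qquad\text{if }|z|\le2Q,\ \ \operatorname{dist}(z,Z)\ge1/4.\tag{10}$$

There are no zeros in $|z|<\log2$, so (10) holds on $|z|=1/4$. Cauchy's estimate gives $|H'(0)|\le Q^C\eta_1$. Both distributions are centered, so $H'(0)=-it$. Together with (7), this shows that the endpoints of the two projected supports differ by at most $Q^C\eta_1$.

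Choose $Q'\in[Q,Q+1]$ so that the boundary of the rectangle $|\operatorname{Re}z|\le Q'$, $|\operatorname{Im}z|\le y_0+1$ has distance at least $1/4$ from $Z$. On this boundary, (10) and the bound on $t$ give $|F_1-F|\le Q^C\eta_1$. By the maximum principle, the same holds inside.

Let $h,h_1$ be the support functions for $\alpha,\alpha_1$. We have proved that, for all $k\in\mathbb Z^d$ with $0<|k|\le Q$,

$$|\widehat\alpha_1(k)-\widehat\alpha(k)|+|h_1(k/|k|)-h(k/|k|)|\le\eta_2:=Q^C\eta_1.\tag{11}$$

The same argument applies to $\beta$ and $\beta_1$, with one change. Their means need not be equal. However, $\nabla\rho(0)$ equals $i$ times the difference of these means, and is $O(\delta')$ by (5). This error is absorbed in the bound on $t$.

**Step 4: total variation.** Let $S'=S+d$ and $e=\|h_1-h\|_\infty$. For $d\ge2$, the net of directions and the interpolation inequality between $C^0$ and $C^{S'}$ give

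$$e\le\eta_2+CQ^{-1}\|\nabla(h_1-h)\|_\infty\le\eta_2+C_SQ^{-1}e^{1-1/S'}.$$

Thus $e\le\eta_3:=C_S(\eta_2+Q^{-S'})$. For $d=1$, this follows directly from (11).

The symmetric difference of the two supports has volume $O(\eta_3)$. We may assume $\eta_3\le1/(2L_0)$, so their intersection $V$ contains a ball $V_0$ of radius $1/(2L_0)$. Let $g=(\alpha_1-\alpha)\mathbf 1_V$. It has uniformly bounded derivatives on $V$, and $|\widehat g(k)|\le C\eta_3$ for all integer vectors with $|k|\le Q$.

For $x\in V$, choose a smooth $\chi$ supported in $V_0-x$ such that $\int\chi P=P(0)$ for every polynomial $P$ of degree less than $2S$. A fixed bump times a polynomial suffices, with derivative bounds uniform in $x$. Put $r=Q^{-1/2}$. By convexity, $x+rv\in V$ on the support of $\chi$. Taylor's formula gives

$$g(x)=\int g(x+rv)\chi(v)\,dv+O_S(Q^{-S}).$$

By Parseval's identity on $[-\pi,\pi]^d$, the integral is at most

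$$C\sum_{k\in\mathbb Z^d}|\widehat g(k)|\,|\widehat\chi(rk)|\le C_S\big(Q^d\eta_3+Q^{-S}\big).$$

For $|k|>Q$ we used $|\widehat g|\le2$ and the rapid decay of $\widehat\chi$. This bounds $\|\alpha_1-\alpha\|_1$ as in (4). The bound for $\beta$ is identical. ∎

*Proof of Thm. 2.* It suffices to consider large $n$. Apply Hoeffding's inequality on a grid of mesh $1/n$, and note that all the characteristic functions involved are $2$-Lipschitz. With probability at least $1-C/n$,

$$\sup_{|\xi|\le n}\big(|\varphi_A-\widehat{\mathbb P}_A|+|\varphi_B-\widehat{\mathbb P}_B|\big)\le\delta_n/2.\tag{12}$$

The complementary event contributes $O(1/n)$ to the risk.

On (12), a net point approximating $(\alpha,\beta)$ has union loss at most $\delta_n/2+2/n\le\delta_n$. Therefore $(\alpha_n,\beta_n)$ satisfies the constraint and (3). For this pair, $|\widehat\mu\rho|\le2\delta_n$ when $|\xi|\le n$. When $|\xi|>n$, Lemma 4(a) gives $|\rho|\le Cn^{-2}$. So Proposition 1 applies with $\delta=2\delta_n$.

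Fix a small $\varepsilon>0$, and take $Q=n^\varepsilon$ and $S=\lceil1/\varepsilon\rceil$.

If $\mu\in\mathcal D_M$, take $J=Q$ and $K=S$. Then $e^{C\omega_\mu(3J)}\le C_Mn^{CM\varepsilon}$ and $(\Lambda_K/J)^K\le C_\varepsilon/n$. The bound (4) is $O(n^{-1/2+C(1+M)\varepsilon})$. This proves item 2.

If $\mathcal N$ is analytic, take

$$K=\lceil\varepsilon\log n\rceil,\qquad J=C_0e^{1/\varepsilon}\Lambda_K=O_\varepsilon(\log n).$$

Then $(\Lambda_K/J)^K\le1/n$ and $C^K=O(n^{C\varepsilon})$. By Lemma 2, $e^{C\omega_\mu(3J)}=n^{o(1)}$ for every $\mu$. The bound (4) is $O(n^{-1/2+C\varepsilon})$, which proves the first claim of item 1.

For the uniform claim, take instead $S=1$ and $J=C_1\Lambda_K$, with $C_1$ a large constant. Since $\omega_\mu(3J)\le3J$, the bound (4) is at most

$$CQ^C\big(e^{C_2K}\delta_n+e^{-K}\big)+C/Q .$$

Choose $K=\lceil(\log n)/(4C_2)\rceil$, and let $Q$ be a sufficiently small power of $n$.

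Finally, the union bound follows from $\|(\alpha_n-\alpha)*\mathbb P_B\|_1\le\|\alpha_n-\alpha\|_1$. ∎

## Appendix D. Proof of Thm. 3

*Upper bounds.* Let $e_n=\|\alpha_n-\alpha\|_1+\delta_n$ on the event (12), and $e_n=1$ otherwise. By Thm. 2, $\mathbb Ee_n=O(n^{-1/2+\epsilon})$.

Comparing the reconstruction loss of $\mu_n$ with that of a net point near $\mu$ gives

$$|(\widehat\mu_n-\widehat\mu)\widehat\alpha|\le Ce_n$$

for $|\xi|\le n$. For $|\xi|>n$, the same bound follows from $|\widehat\alpha|\le C/n$. By Phragmén–Lindelöf, it extends to $|\operatorname{Im}\zeta|\le y_0+1$.

On the complex line through a real $\xi$, surround $\xi$ by a rectangle of bounded size whose boundary has distance at least $c$ from the zeros of $\widehat\alpha$. This is possible by Lemma 4(b) and Jensen's bound on the number of low zeros. Divide by $\widehat\alpha$ on the boundary, and use Lemma 4(a) and the maximum principle:

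$$|\widehat\mu_n(\xi)-\widehat\mu(\xi)|\le Ce_n(1+|\xi|)^\gamma .\tag{13}$$

With cutoff $T$, Plancherel's identity bounds the $L^2$ error by $C(e_nT^{\gamma+d/2}+MT^{-s})$. The stated cutoff gives the stated rate.

For $W_1$, it suffices to test against functions $g$ supported in $2\mathbb B$ with bounded Lipschitz constant, and hence bounded $H^1$ norm. Smooth $g$ with a kernel whose Fourier transform is supported in $|\xi|\le T$. This changes $g$ uniformly by $O(1/T)$. By (13), Cauchy–Schwarz and $\gamma\ge1$,

$$W_1(\mu_n,\mu)\le C\big(T^{-1}+e_nT^{\gamma+d/2-1}\big).$$

Take $T=n^{1/(2\gamma+d)}$.

*Lower bounds.* We use $s=0$ for the Wasserstein problem. Put $T=n^{1/(2s+2\gamma+d)}$, and let $\mu_0\propto\max(1-|x|^2,0)^\ell$ for an integer $\ell>s$.

Choose a nonzero smooth $\psi$ supported in $\mathbb B$ whose moments of order at most $\lceil\gamma\rceil$ vanish. Choose $N\asymp T^d$ disjoint balls of radius $1/T$ inside $\frac12\mathbb B$, with centers $x_j$. Write $\psi_j(x)=\psi(T(x-x_j))$, and define

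$$\mu_v=\mu_0+c_1T^{-s}\sum_{j=1}^Nv_j\psi_j,\qquad v\in\{\pm1\}^N .$$

For small $c_1$, these are probability densities, bounded below on $\frac34\mathbb B$. Their $H^s$ norms are uniformly bounded, by disjointness of supports for integer orders and by interpolation in general.

They also belong to a common $\mathcal D_M$. Indeed, Lemma 4(a) applied to $\mu_0$ gives, for $y\ge y_0$ and a fixed exponent $\gamma_0$,

$$|\widehat\mu_v((x+iy)\theta)|\ge c(1+|x|+y)^{-\gamma_0}e^y-Ce^{y/2}.$$

This is at least $1$ when $|x|\le J$, $y=M\log J$ and $M$ is large.

On $\frac12\mathbb B+\operatorname{supp}\alpha$, the density $\mu_v*\alpha$ is bounded below, because every ball of radius $1/4$ centered in the support of $\alpha$ has mass at least $c$. This set contains the support of $\psi_j*\alpha$. Moreover,

$$\|\psi_j*\alpha\|_2^2\le C\int T^{-2d}|\widehat\psi(\xi/T)|^2|\xi|^{-2\gamma}d\xi\le CT^{-d-2\gamma}.$$

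Changing one sign therefore changes the law of one observation by at most $Cc_1^2/n$ in $\chi^2$ divergence. The same holds in domain $B$. For small $c_1$, Assouad's lemma [21] shows that every estimator of $v$ has expected Hamming error at least $cN$ for some $v$.

If $v$ and $v'$ differ in $H$ positions, then $\|\mu_v-\mu_{v'}\|_2\ge cT^{-s}H/N$. For $s=0$, testing against $T^{-1}\sum_j(v_j-v_j')\psi_j$ gives $W_1(\mu_v,\mu_{v'})\ge cT^{-1}H/N$. Both lower bounds follow. ∎

## Appendix E. Proof of Thm. 4

Since $\mu$ is not slowly decreasing, for every $k$ there are $J_k\ge3$ and $|\xi_k|\le J_k$ such that

$$|\widehat\mu(\xi)|<e^{-r_k}\quad\text{when }|\xi-\xi_k|\le r_k:=k\log J_k .$$

The same holds around $-\xi_k$. Because $\widehat\mu(0)=1$, we have $r_k<|\xi_k|\le J_k$.

Let $\alpha_0\propto\max(\frac14-|x|^2,0)^\lambda$ on $\frac12\mathbb B$. Fix a smooth probability density $\chi$ supported in $\frac14\mathbb B$. Let $\chi_k$ be the density of the average of $m_k=\lfloor r_k\rfloor$ independent copies of $\chi$, and define

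$$\psi_k=J_k^{-\sqrt k}\,\Delta\big(\chi_k(x)\cos(\xi_k\cdot x)\big).$$

This function is supported in $\frac14\mathbb B$ and has zero integral and zero first moments. For each $j$,

$$\|\psi_k\|_{C^j}\le C_jJ_k^{\,d+j+2-\sqrt k}\longrightarrow0 .$$

Thus, for large $k$, the functions $\alpha_k=\alpha_0+\psi_k$ are centered densities. A single smooth class contains all of them, together with the dilations $\beta_\sigma$ of $\alpha_0$ by $\sigma\in[1,2]$.

We have $\widehat\chi_k(\xi)=\widehat\chi(\xi/m_k)^{m_k}$, and $|\widehat\chi|\le e^{-c}$ outside the unit ball. Therefore

$$|\widehat\chi_k(\xi)|\le e^{-c(m_k-1)}|\widehat\chi(\xi/m_k)|\qquad(|\xi|\ge r_k).$$

Also,

$$\widehat\psi_k(\xi)=-\tfrac12J_k^{-\sqrt k}|\xi|^2\big(\widehat\chi_k(\xi-\xi_k)+\widehat\chi_k(\xi+\xi_k)\big).$$

Evaluating at $\xi_k$ gives, for large $k$,

$$\|\alpha_k-\alpha_0\|_1\ge|\widehat\psi_k(\xi_k)|\ge J_k^{-\sqrt k}.$$

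On the other hand, $\widehat\mu$ is small within distance $r_k$ of $\pm\xi_k$, and $\widehat\psi_k$ is small elsewhere. Since $\mu*\psi_k$ is supported in $2\mathbb B$,

$$\|\mu*\alpha_k-\mu*\alpha_0\|_1\le C\|\widehat\mu\widehat\psi_k\|_2\le J_k^Ce^{-cr_k}\le J_k^{-c'k}.$$

By Lemma 1, we can fix $c_0$ so that, for each $k$, both $(\alpha_0,\beta_\sigma)$ and $(\alpha_k,\beta_\sigma)$ are $(c_0,d+2)$-separated on a set of $\sigma\in[1,2]$ of measure at least $1/2$. Some $\sigma$ belongs to infinitely many of these sets. Fix it and pass to that subsequence.

With $n_k=\lfloor J_k^{c'k}/2\rfloor$ observations, the two laws of the data are within $1/4$ in total variation. By Le Cam's two-point bound [21], every estimator has risk at least $cJ_k^{-\sqrt k}=n_k^{-o(1)}$ at one of the two pairs. ∎
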